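# The Integrality Gap of the Multi-Integer Set Cover and Facility Terminal Cover Relaxation

Claude

*Autonomous unpublished manuscript*

**In the *multi-integer set cover* problem, capacities of minimum total cost are assigned to elements so that each given set has an element whose capacity meets the demand of that set. The case of graphs is the *facility terminal cover* problem. Hochbaum and Levin [Networks 53 (2009), 63–66] gave two algorithms whose cost is at most Δ times the value of a linear relaxation, where Δ is the largest set size. For unit demands this factor is known to drop on bipartite graphs and on instances of small degree. We show that little of this improvement survives general demands. On bipartite graphs of maximum degree k, the worst integrality gap is at least 1 + cos(π/(k+1)), and it equals 2 − (π²/2 + o(1))/k². For every fixed Δ ≥ 2, the worst gap at maximum degree k is Δ − 2^{−Θ(k)}. A class of graphs has gap bounded away from 2 if and only if its maximum average degree is bounded. Every regular linear Δ-uniform hypergraph of large degree has gap close to Δ, even with unit weights. The lower bounds hold for every relaxation, of any size, whose value is convex in the demands.**

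**Keywords:** integrality gap; vertex cover; set cover; linear programming; randomized rounding

## 1. INTRODUCTION

An instance of the *multi-integer set cover* problem (MISC) consists of a hypergraph $H$ on a ground set $V$, a weight $w_v\ge0$ for each element, and a demand $d_S\ge0$ for each set $S$ of $H$. The sets are non-empty and have size at most $\Delta$, where $\Delta\ge2$. A capacity vector $\mathbf c\ge0$ is feasible if $\max_{v\in S}c_v\ge d_S$ for every $S$, and its cost is $\sum_v w_vc_v$. When $H$ is a simple graph, this is the *facility terminal cover* problem (FTC) of Xu et al. [19].

Hochbaum and Levin [7] relaxed the maximum to a sum:

$$
\text{(LP-MISC)}\qquad \min\Big\{\sum_{v\in V}w_vx_v\;:\;\sum_{v\in S}x_v\ge d_S\ \text{ for all }S,\quad \mathbf x\ge0\Big\}.
$$

We write OPT and LP for the optimal values of the problem and of this relaxation. The *gap* $\gamma(H)$ is the least $\rho$ such that $\mathrm{OPT}\le\rho\cdot\mathrm{LP}$ for all weights and demands on $H$. Both algorithms of [7] return a solution of cost at most $\Delta\cdot\mathrm{LP}$, so $\gamma(H)\le\Delta$.

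Unit demands give the vertex cover and set cover problems, and these already obstruct a smaller constant on unrestricted inputs. Khot and Regev [9] proved hardness within $\Delta-\varepsilon$ under the unique games conjecture. Recent preprints prove NP-hardness for $\Delta\ge4$ [8] and for $\Delta=2$ [13]. It remains to ask on which graphs and hypergraphs the factor can be lowered.

For unit demands much is known. Hochbaum [6] obtained the factor $2-2/\chi$ on $\chi$-colored graphs. Singh [17] showed that the gap of a graph is exactly $2-2/\chi_f$, for $\chi_f$ its fractional chromatic number. It is thus 1 on bipartite graphs, at most $3/2$ on planar graphs, and at most $2-2/(k+1)$ at maximum degree $k$. For uniform hypergraphs of maximum degree $k$, Krivelevich [11] obtained the ratio $\Delta(1-\Omega(k^{-1/(\Delta-1)}))$. With unit weights and demands, the gap is at most $\Delta/2$ on $\Delta$-partite hypergraphs [1, 12], and at most 2 for covering triangles by edges [10].

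For general demands, Angel et al. [3] studied the unit-weight case of FTC, now called power vertex cover, and solved it in polynomial time on bipartite graphs. The Nemhauser–Trotter property fails for this problem [4]. Measure-theoretic analogues of bipartite covers and of additive majorants appear in [18]. We know of no earlier determination of the gap of LP-MISC in terms of degree or density.

We prove that the gap behaves very differently once demands are allowed.

* On bipartite graphs of maximum degree $k$, the supremum of $\gamma$ is at least $1+\cos\frac{\pi}{k+1}$ and equals $2-(\pi^2/2+o(1))/k^2$. The supremum is at least $3/2$ already on paths, and it exceeds $1.809$ on planar square grids.
* For fixed $\Delta$, the supremum of $\gamma$ at maximum degree $k$ is $\Delta-2^{-\Theta(k)}$. The possible saving is exponentially small in $k$, whereas for unit demands it is at least an inverse polynomial.
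* A class of graphs has $\sup\gamma<2$ exactly when its maximum average degree is bounded. Moreover, for fixed $\Delta$, *every* $k$-regular linear $\Delta$-uniform hypergraph has gap $\Delta-o(1)$ as $k\to\infty$.

In the last result, density takes the place that the chromatic number has in Singh's formula. The same happens in passing from coloring to list coloring [2, 16].

We also show that LP-MISC is the strongest lower bound on OPT that is convex in the demands. Our examples therefore apply to all linear and semidefinite relaxations in which the demands appear only on the right-hand side. They are not computational hardness results, and they do not apply to formulations that put the demands in the objective function.

Throughout, $n$ and $m$ are the numbers of elements and sets, and $x(S)=\sum_{v\in S}x_v$. The *degree* of an element is the number of sets containing it. A hypergraph is *$\Delta$-uniform* if all sets have size $\Delta$, *$k$-regular* if all degrees equal $k$, and *linear* if any two sets share at most one element. The *maximum average degree* of a graph is the largest average degree of a subgraph. Deleting sets cannot increase $\gamma$, since a set may be given demand zero.

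Section 2 treats convex lower bounds, Section 3 bipartite graphs, and Section 4 hypergraphs of bounded degree. Section 5 treats graphs and hypergraphs of large degree.

## 2. THE RELAXATION AND CONVEX LOWER BOUNDS

Fix $H$ and $\mathbf w$, and regard OPT and LP as functions of $\mathbf d\ge0$. The function LP is convex. So is the value of any convex minimization problem in which $\mathbf d$ enters only through affine right-hand sides.

Let $F$ be a convex function with $F(\mathbf d)\le\mathrm{OPT}(\mathbf d)$ for all $\mathbf d\ge0$. Given $\mathbf d$, take an optimal solution $\mathbf x$ of LP-MISC. For each element $v$, put $d^v_S=d_Sx_v/x(S)$ if $v\in S$ and $x(S)>0$, and put $d^v_S=0$ otherwise. Then $\mathbf d=\sum_v\mathbf d^v$. Capacity $nx_v$ at the single element $v$ meets all the demands $n\mathbf d^v$. Hence

$$
F(\mathbf d)\le\frac1n\sum_vF(n\mathbf d^v)\le\frac1n\sum_v\mathrm{OPT}(n\mathbf d^v)\le\sum_vw_vx_v=\mathrm{LP}(\mathbf d).
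$$

This proves our first theorem.

**Theorem 1.** *For every hypergraph and weight vector,* LP *is the largest convex function of the demands that nowhere exceeds* OPT.

## 3. BIPARTITE GRAPHS

In each example in this paper we choose a positive vector $\mathbf x$ and set $d_S=x(S)$, so that $\mathrm{LP}\le\sum_vw_vx_v$. On graphs we bound OPT by the next lemma. It is weak duality for the covering formulation with a variable for each pair of a vertex and a capacity.

**Lemma 1.** *Suppose that prices $p_e\ge0$ on the edges satisfy*

$$
\sum_{e\ni v,\ d_e\le t}p_e\le w_vt\qquad\text{for all }v\in V,\ t\ge0. \tag{1}
$$

*Then $\mathrm{OPT}\ge\sum_ep_e$.*

**Proof.** Let $\mathbf c$ be feasible, and sum (1) over all $v$ with $t=c_v$. Each edge is counted at least once on the left. ∎

Let $b_k$ be the supremum of $\gamma$ over bipartite graphs of maximum degree at most $k$.

**Lemma 2.** *For every $k\ge2$, $b_k\ge1+\cos\frac{\pi}{k+1}$.*

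**Proof.** Let $\varphi=\pi/(k+1)$ and $s_j=\sin((j+\frac12)\varphi)$. Then $s_j=s_{k-j}>0$ for $0\le j\le k$, and $s_{k+1}=-s_k$. Put $\lambda_j=s_j/s_{j-1}$ for $1\le j\le k+1$, so that $\lambda_1=1+2\cos\varphi$ and $\lambda_{k+1}=-1$. For $1\le j\le k$ put

$$
p_j=\lambda_j-\lambda_{j+1}=\frac{s_j^2-s_{j-1}s_{j+1}}{s_{j-1}s_j}=\frac{\sin^2\varphi}{s_{j-1}s_j}>0 .
$$

Thus $\lambda_1>\dots>\lambda_k>0$, and for $1\le j\le k$,

$$
\lambda_{k+1-j}=1/\lambda_j,\qquad p_{k+1-j}=p_j,\qquad p_j+\dots+p_k=1+\lambda_j. \tag{2}
$$

Let $r=\lfloor k/2\rfloor$. The vertex set is $\{1,\dots,N\}^r$ if $k$ is even, and $\{1,\dots,N\}^r\times\{0,1\}$ if $k$ is odd. Two vertices are adjacent if they differ by one in one coordinate and agree in the others. This grid is bipartite and has maximum degree at most $k$. Set

$$
x_v=\prod_{j=1}^r\lambda_j^{v_j},\qquad w_v=1/x_v,\qquad d_{uv}=x_u+x_v .
$$

Then $\mathrm{LP}\le n$.

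As $u$ ranges over the neighbors of $v$, the ratios $x_u/x_v$ are distinct members of $\{\lambda_1,\dots,\lambda_k\}$. (For odd $k$, the last coordinate gives the ratio $\lambda_{r+1}=1$.) Give price $p_j$ to an edge of ratio $\lambda_j$. By (2), both endpoints assign it the same price.

An edge $e$ of ratio $\lambda_j$ at $v$ has $w_vd_e=1+\lambda_j$. The edges at $v$ with demand at most $d_e$ have total price at most $p_j+\dots+p_k$, which is this same number. So (1) holds.

As $N\to\infty$, all but $o(n)$ vertices have degree $k$. At each such vertex the incident prices sum to $1+\lambda_1=2+2\cos\varphi$. Lemma 1 gives $\mathrm{OPT}\ge(1-o(1))(1+\cos\varphi)\,n$. ∎

For $k=2$ the example is a path with weights $2^{-i}$ and demands $3\cdot2^i$. For $k=4$ it is a square grid.

We next show that these grids are asymptotically the worst case. The rounding uses a random threshold shared by the two sides, in the spirit of [12].

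Fix $M>0$, and let $f$ be the probability density on $[-M,M]$ proportional to $(1+t^2)^{-2}$. Let $A$ and $B$ be the sides of the graph, and let $\sigma=\pi/k$.

The bipartite rounding:

**Step 0:** Find an optimal solution $\mathbf x$ of LP-MISC, and draw $T$ with density $f$.

**Step 1:** Give each $u\in A$ the capacity $(1+e^{\sigma T})x_u$, and each $v\in B$ the capacity $(1+e^{-\sigma T})x_v$.

**Step 2:** Reduce each capacity to the largest incident demand that it meets, or to zero if there is none.

Consider an edge with ends $u\in A$ and $v\in B$. If $x_v\le e^{\sigma T}x_u$, Step 1 gives $u$ capacity at least $x_u+x_v$. Otherwise it gives $v$ at least this capacity. Step 2 preserves feasibility. We estimate its saving by the classical argument for quantization error [14].

**Lemma 3.** *As $k\to\infty$, $b_k\le2-(\pi^2/2-o(1))/k^2$.*

**Proof.** A vertex with $x_v=0$ receives capacity zero. Since $f$ is even, it suffices to consider $v\in A$ with $x_v>0$.

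Let $Q$ consist of $-M$ and of those $t\in[-M,M]$ for which $(1+e^{\sigma t})x_v$ is the demand of an edge at $v$. Let $T'$ be the largest point of $Q$ not exceeding $T$. The final capacity satisfies

$$
c_v/x_v\le1+e^{\sigma T'}\le1+e^{\sigma T}-\sigma e^{-\sigma M}(T-T'). \tag{3}
$$

Cut $[-M,M]$ into $\lceil\sqrt k\rceil$ equal intervals, and cut again at the points of $Q$. This yields at most $k+\lceil\sqrt k\rceil$ cells. Let $\ell_i$ be the length of cell $i$, and $f_i$ the minimum of $f$ on it. By the Cauchy–Schwarz inequality,

$$
\mathbb E(T-T')\ge\sum_i\frac{f_i\ell_i^2}{2}\ge\frac{\big(\sum_i\ell_i\sqrt{f_i}\big)^2}{2(k+\lceil\sqrt k\rceil)}=\frac{a_M^2-o(1)}{2k},\qquad\text{where }a_M=\int\sqrt f .
$$

The error is uniform in $Q$, because $\sum_i\ell_i\sqrt{f_i}$ is a Riemann sum of mesh at most $2M/\sqrt k$.

Put $\mu_M=\int t^2f(t)\,dt$. For fixed $M$ we have $\mathbb Ee^{\sigma T}=1+\sigma^2\mu_M/2+O(\sigma^4)$. So (3) gives

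$$
\mathbb E\,c_v/x_v\le2-\frac{\pi a_M^2-\pi^2\mu_M-o(1)}{2k^2}.
$$

The right side is therefore an upper bound on $b_k$.

Over the real line, $(1+t^2)^{-2}$ and $t^2(1+t^2)^{-2}$ both have integral $\pi/2$, and $(1+t^2)^{-1}$ has integral $\pi$. Hence $\mu_M\to1$ and $a_M^2\to2\pi$ as $M\to\infty$. It follows that $\liminf_k k^2(2-b_k)\ge\pi^2/2$. ∎

Lemmas 2 and 3 together determine the distance of $b_k$ from 2 asymptotically.

**Theorem 2.** *On bipartite graphs of maximum degree at most $k\ge2$, the supremum of the gap is at least $1+\cos\frac{\pi}{k+1}$. As $k\to\infty$, it equals $2-(\pi^2/2+o(1))/k^2$.*

## 4. HYPERGRAPHS OF BOUNDED DEGREE

Without bipartiteness the gap approaches its limit much faster. Fix $\Delta\ge2$, and put $a=\Delta-1$ and $q=2a^2$.

**Lemma 4.** *For every integer $J\ge1$, the supremum of $\gamma$ over $\Delta$-uniform hypergraphs of maximum degree at most $(6q)^aJ$ is at least $\Delta\big(1-(q+1)2^{-J/2}\big)$.*

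**Proof.** Let $V=\{1,\dots,n\}$, and call $1,2,4,\dots,2^{J-1}$ the *scales*. A $\Delta$-subset of $V$ is a set of $H$ if, for some scale $s$, its members are congruent modulo $s$ and lie within distance $3qs$ of each other. Each scale adds at most $(6q)^a$ to a degree.

Let $\beta=\exp(2^{-J/2})$, and set $x_i=\beta^i$, $w_i=\beta^{-i}$ and $d_S=x(S)$. Then $\mathrm{LP}\le n$.

For each scale $s$, split the integers in $[-2as,-as)\cup[qs,2qs)$ into *groups* according to their residue modulo $s$. Each group has $a$ negative members and $q$ positive members. The groups of all scales are pairwise disjoint, and their positive members partition the integers in $[q,2^Jq)$.

A group of scale $s$ has diameter at most $3qs$. Any $\Delta$ of its members include a positive one, so their sum is at least $qs-a\cdot2as=0$.

Let $\mathbf c$ be feasible. Take an integer $r$ with $2^Jq<r\le n-2^Jq$, put $t_r=\Delta\beta^r$, and translate all groups by $r$. Every $\Delta$-subset of a translated group is a set of $H$. Its demand is at least $t_r$, by the inequality of arithmetic and geometric means. So at most $a$ members of each translated group have capacity below $t_r$.

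The $a$ heaviest members of a translated group are the translates of its negative members. Therefore

$$
\sum_{i:\,c_i\ge t_r}w_i\ \ge\sum_{i=q}^{2^Jq-1}\beta^{-r-i}=\beta^{-r}\,\frac{\beta^{-q}-\beta^{-2^Jq}}{1-\beta^{-1}} .
$$

Multiply by $t_r-t_{r-1}=\Delta\beta^r(1-\beta^{-1})$ and sum over $r$. The sum on the left is at most the cost of $\mathbf c$, so

$$
\mathrm{OPT}\ge(n-2^{J+1}q)\,\Delta\,\big(\beta^{-q}-\beta^{-2^Jq}\big).
$$

Finally, $\beta^{-q}\ge1-q2^{-J/2}$ and $\beta^{-2^Jq}\le2^{-J/2}$. Letting $n\to\infty$ completes the proof. ∎

We now show that an exponentially small saving is always possible. For use in Section 5, we treat two cases together. In both, $k$ is a positive integer.

* **Case (a):** The maximum degree is at most $k$. We put $R=2$.
* **Case (b):** Each set has an *owner* among its elements, and no element owns more than $k$ sets. We put $R=80\Delta^2k$.

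Let $\mathbf x$ be optimal for LP-MISC, and discard the sets with $x(S)=0$. In each remaining set $S$ choose a *top* element $\tau(S)$ with largest $x$-value. The *slack* of $S$ is

$$
\xi(S)=1-\frac{x(S)}{\Delta x_{\tau(S)}}\ \ge 0 .
$$

Every element $v$ will receive capacity at least $(\Delta-\frac12)x_v$. Sets of size below $\Delta$ will thus be covered by their tops, and we discard them too.

Each $u\in S$ satisfies $x_u\ge x(S)-(\Delta-1)x_{\tau(S)}=(1-\Delta\xi(S))x_{\tau(S)}$. Consequently,

$$
d_S\le\Delta x_{\tau(S)}\le(1+2\Delta\xi(S))\,\Delta x_u\qquad\text{if }u\in S\text{ and }\xi(S)\le\frac1{2\Delta}. \tag{4}
$$

In each set choose a *helper* different from the top. In case (a) choose it arbitrarily and declare it the owner. In case (b) choose it so that the owner is either the top or the helper. Of these two elements, the one that is not the owner is the *partner*.

The slack rounding:

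**Step 0:** Let $N=10\Delta k$, and let $\eta_j=R^{-j}/\Delta$ for $1\le j\le N$. Draw $j$ with probability proportional to $1/\eta_j$, and set $\eta=\eta_j$.

**Step 1:** Mark each element independently with probability $1/(2k)$.

**Step 2:** Call $v$ *lowered* if it is marked, and no set that it owns has a marked partner or a slack in $[\eta/R,\eta)$.

**Step 3:** Let $z_v$ be the largest slack below $\eta$ among the sets with helper $v$ and a lowered top, or zero if there is none. Set $c_v=(1-\eta)\Delta x_v$ if $v$ is lowered, and $c_v=(1+2\Delta z_v)\Delta x_v$ otherwise.

**Lemma 5.** *In both cases, $\gamma(H)\le\Delta-\frac14R^{-10\Delta k}$.*

**Proof.** A set $S$ is covered by its top unless the top is lowered and $\xi(S)<\eta$. The top and the helper cannot both be lowered, since the owner would then have a marked partner. So in the remaining case the helper covers $S$, by (4). Thus $\mathbf c$ is feasible.

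Fix $v$ with $x_v>0$. The intervals $[\eta_j/R,\eta_j)$ are disjoint. Hence for at least $N-k$ values of $j$, no set owned by $v$ has its slack in this interval. For each such $j$, the element $v$ is lowered with probability at least $\frac1{2k}(1-\frac{k}{2k})=\frac1{4k}$.

Now consider a set that contributes to $z_v$. If $v$ owns it, its top must be marked. If its top owns it, which happens only in case (b), its slack is below $\eta/R$ by Step 2. Hence

$$
\mathbb E(z_v\mid j)\le\frac1{2k}\sum_{\substack{S\text{ owned by }v\\ \xi(S)<\eta_j}}\xi(S)+\frac{\eta_j}{80\Delta^2k}.
$$

For each $S$, the geometric sum $\sum_{j:\,\eta_j>\xi(S)}\xi(S)/\eta_j$ is at most 2. Therefore

$$
\sum_{j=1}^N\frac1{\eta_j}\left(\frac{\mathbb E(c_v\mid j)}{\Delta x_v}-1\right)\le-\frac{N-k}{4k}+2\Delta\left(1+\frac{N}{80\Delta^2k}\right)=\frac{1-\Delta}{2}\le-\frac12 .
$$

Since $\sum_j1/\eta_j\le2\Delta R^N$, we obtain $\mathbb E\,c_v\le(\Delta-\frac14R^{-N})x_v$. Multiplying by $w_v$ and summing proves the lemma. ∎

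Apply Lemma 4 with $J=\lfloor k/(6q)^a\rfloor$, and Lemma 5 in case (a).

**Theorem 3.** *Fix $\Delta\ge2$. Over hypergraphs with sets of size at most $\Delta$ and maximum degree at most $k$, the supremum of the gap is $\Delta-2^{-\Theta(k)}$ as $k\to\infty$. For* FTC *it is $2-2^{-\Theta(k)}$.*

## 5. GRAPHS AND HYPERGRAPHS OF LARGE DEGREE

So far we were free to design the graph. We now show that any graph of large average degree carries a nearly tight example.

**Lemma 6.** *Every graph $G$ of average degree $k\ge2$ has $\gamma(G)\ge2-O(k^{-1/6})$.*

**Proof.** Let $L=\lceil k^{1/6}\rceil$, $N=L^2$ and $\eta=2/(L+1)$. Give the vertices independent uniform labels $\ell(v)\in\{1,\dots,N\}$. Let $M_v$ be the largest number of neighbors of $v$ that share a label. Set

$$
x_v=e^{\eta\ell(v)},\qquad w_v=M_v/x_v,\qquad d_{uv}=x_u+x_v .
$$

An edge gets price $\eta$ if its labels differ by at most $L$, and price zero otherwise.

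To verify (1), consider the edges at $v$ with positive price and demand at most $t$. If there are any, let $\ell(v)+s$ be the largest label at their other ends. Their total price is at most

$$
\eta M_v(L+1+s)=M_v(2+\eta s)\le M_v(1+e^{\eta s})\le w_vt .
$$

An edge has positive price with probability at least $(2L+1)(N-L)/N^2$. By Lemma 1,

$$
\mathbb E\,\mathrm{OPT}\ge\frac{4m}{N}\big(1-O(1/L)\big).
$$

The $N$ label counts among the neighbors of $v$ have mean $\deg(v)/N$, and their variances sum to at most $\deg(v)$. So $\mathbb E M_v\le\deg(v)/N+\sqrt{\deg(v)}$. By concavity of the square root,

$$
\mathbb E\,\mathrm{LP}\le\sum_v\mathbb EM_v\le\frac{2m}{N}+n\sqrt k=\frac{2m}{N}\Big(1+\frac N{\sqrt k}\Big).
$$

Every outcome satisfies $\mathrm{OPT}\le\gamma(G)\,\mathrm{LP}$, so $\gamma(G)$ is at least the ratio of the two expectations. Both $1/L$ and $N/\sqrt k$ are $O(k^{-1/6})$. ∎

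Let $G$ have maximum average degree $k$. Lemma 6 applies to its densest subgraph. For an upper bound, repeatedly delete a vertex of minimum degree and let it own its remaining edges. Each vertex owns at most $k$ edges, so case (b) of Lemma 5 applies.

**Theorem 4.** *Every graph $G$ of maximum average degree $k\ge2$ satisfies*

$$
2-O(k^{-1/6})\le\gamma(G)\le2-\tfrac14(320k)^{-20k}.
$$

*Hence a class of graphs has gap bounded away from 2 if and only if its maximum average degree is bounded.*

For hypergraphs we use a different argument. We first show that the factor $\Delta$ is forced when the elements of a set choose their capacities independently. We then show that large degree makes any solution behave in this way.

Fix $\beta>1$ and an integer $N$ with $\beta^N\ge\Delta^2$. Let $\nu$ be the distribution on $X=\{\beta,\beta^2,\dots,\beta^N\}$ with probabilities proportional to $1/x$. Its mean and its tails at points $\theta\in X$ are

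$$
\bar x=\frac{N(\beta-1)}{1-\beta^{-N}},\qquad \nu(x>\theta)=\frac{1/\theta-\beta^{-N}}{1-\beta^{-N}} .
$$

Let $K$ consist of zero and all sums of $\Delta$ members of $X$, with repetition allowed. Call a tuple of $\Delta$ pairs $(x_i,c_i)\in X\times K$ *covered* if $\max_ic_i\ge\sum_ix_i$. Put

$$
\rho=\frac{\Delta(N\ln\beta-2\ln\Delta)-1}{N(\beta-1)} .
$$

Taking $\beta$ close to 1 and then $N$ large makes $\rho$ arbitrarily close to $\Delta$. We assume $\rho>1$.

**Lemma 7.** *Suppose that $\Delta$ independent random pairs $(x_i,c_i)$ form a covered tuple with probability one, and that each $x_i$ has distribution $\nu$. Then $\frac1\Delta\sum_i\mathbb E\,c_i\ge\rho\bar x$.*

**Proof.** We claim that for $\Delta^2\le t\le\beta^N$,

$$
\sum_i\Pr(c_i\ge t)\ge\frac{\Delta^2/t-\Delta\beta^{-N}}{1-\beta^{-N}}. \tag{5}
$$

The right side is at most 1, so we may assume that $\Pr(c_i<t)>0$ for every $i$. Let $\theta_i$ be the largest value for which the event $\{x_i=\theta_i,\ c_i<t\}$ has positive probability. By independence, these events occur together with positive probability. The resulting tuple is covered, so $\sum_i\theta_i<t$, and thus $\sum_i1/\theta_i\ge\Delta^2/t$.

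Since $\Pr(c_i\ge t)\ge\nu(x>\theta_i)$, inequality (5) follows. Integrating it over $[\Delta^2,\beta^N]$ proves the lemma. ∎

To obtain near-independence we condition on a small random sample. This is the correlation rounding method of Raghavendra and Tan [15], which Brandão and Harrow [5] applied to graphs of high degree. Here we also need the sample to reveal little about a typical $x_v$.

**Lemma 8.** *Let $0<\varepsilon<1$, and let $k$ be sufficiently large in terms of $\Delta,\beta,N$ and $\varepsilon$. Every $k$-regular linear $\Delta$-uniform hypergraph with unit weights has positive demands for which $\mathrm{OPT}\ge(\rho-\varepsilon)\mathrm{LP}$.*

**Proof.** Draw the $x_v$ independently from $\nu$, and set $d_S=x(S)$. For each outcome fix an optimal solution $\mathbf c$ with values in $K$, and put $Y_v=(x_v,c_v)$. Since $\mathbb E\,\mathrm{LP}\le n\bar x$, it suffices to prove that $\frac1n\sum_v\mathbb E\,c_v\ge(\rho-\varepsilon)\bar x$.

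We write Ent for entropy and $I$ for mutual information. Put

$$
h=\ln(|X||K|),\qquad \alpha=k^{-1/(\Delta-1)},\qquad J=\lceil\alpha^{-1/2}\rceil .
$$

Let $U_1,\dots,U_J$ be random subsets of $V$, independent of each other and of $\mathbf x$, each containing every element independently with probability $\alpha$. Let $Z_j$ record $U_1,\dots,U_j$ and the values $Y_u$ on their union.

The average $\frac1n\sum_v\mathrm{Ent}(Y_v\mid Z_j)$ lies in $[0,h]$. So for some $0\le j<J$ it drops by at most $h/J$ from $j$ to $j+1$. Put $Z=Z_j$. The drop at an element $v$ is the average of $I(Y_v;Y_U\mid Z)$ over the values $U$ of $U_{j+1}$.

By linearity, the $k$ sets $S\setminus\{v\}$ with $S\ni v$ are disjoint. They therefore lie inside $U_{j+1}$ independently, each with probability $1/k$. At least one does so with probability at least $1/2$, and in that event we select one of them uniformly. By symmetry, each is selected with probability at least $1/(2k)$.

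Mutual information does not increase when $U$ is replaced by a subset. Using $nk=\Delta m$, we get

$$
\frac1m\sum_S\sum_{v\in S}I(Y_v;Y_{S\setminus\{v\}}\mid Z)\le\frac{2\Delta h}{J}. \tag{6}
$$

The $x_v$ are independent, and the samples are independent of $\mathbf x$. Thus $\sum_vI(x_v;Z)\le I(\mathbf x;Z)\le hJ\alpha n$. By regularity,

$$
\frac1m\sum_S\sum_{v\in S}I(x_v;Z)\le\Delta hJ\alpha. \tag{7}
$$

The right sides of (6) and (7) tend to zero as $k\to\infty$.

For a distribution $\mu$ on covered tuples, define $\delta(\mu)$ as a sum of total variation distances. One term is the distance from $\mu$ to the product of the marginals of its $\Delta$ pairs. The other terms are the distances from the law of each $x_i$ to $\nu$.

These distributions form a compact set on which $\delta$ is continuous, and Lemma 7 applies when $\delta(\mu)=0$. Hence there is $\delta_0>0$, depending only on $\Delta,\beta,N,\varepsilon$, such that

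$$
\delta(\mu)\le\delta_0\quad\Longrightarrow\quad\frac1\Delta\sum_i\mathbb E_\mu c_i\ge\Big(\rho-\frac\varepsilon2\Big)\bar x. \tag{8}
$$

Choose a set $S$ uniformly, and let $\mu$ be the conditional law of $(Y_v)_{v\in S}$ given $Z$. It is supported on covered tuples. By the chain rule, the expected relative entropy of $\mu$ with respect to the product of its marginals is at most the left side of (6). Likewise, the left side of (7) is the expected sum of the relative entropies of its $x$-marginals with respect to $\nu$.

The inequalities of Pinsker and Jensen now give $\mathbb E\,\delta(\mu)\to0$, uniformly over the hypergraphs considered. So the hypothesis of (8) holds with probability $1-o(1)$. By regularity, the expectation of $\frac1\Delta\sum_i\mathbb E_\mu c_i$ equals $\frac1n\sum_v\mathbb E\,c_v$. This quantity is therefore at least $(1-o(1))(\rho-\varepsilon/2)\bar x$, as required. ∎

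Lemma 8 applies to the $\Delta$-partite hypergraph whose sets are $\{(i,y+iz):1\le i\le\Delta\}$ for $y,z\in\mathbb Z_k$, where $k$ is a large prime. It also applies to the triangles of a large complete graph, viewed as sets of edges. So with demands, the bound $\Delta/2$ of [12] becomes $\Delta$, and the bound 2 of [10] becomes 3. We do not know whether regularity can be dropped when $\Delta\ge3$.

Choosing $\rho$ close to $\Delta$, and recalling case (a) of Lemma 5, we arrive at our last theorem.

**Theorem 5.** *For every $\Delta\ge2$ and $\varepsilon>0$, all regular linear $\Delta$-uniform hypergraphs of sufficiently large degree have gap at least $\Delta-\varepsilon$, even with unit weights. Hence a class of such hypergraphs has gap bounded away from $\Delta$ if and only if its degrees are bounded.*
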